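# Worst-case harm of augmenting a PID loop: a sharp factor of two for settling add-ons, with application to adaptive autopilots

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive autopilots are often built by adding a term to an existing PID loop. This brief asks how much such an add-on can worsen a loop that the PID already stabilizes. The *harm factor* is the worst ratio of the long-run mean-square errors with and without the add-on, over bounded disturbances and unknown linear second-order plants. The lower bounds cover nonlinear and adaptive add-ons whose response to a sinusoidal motion becomes periodic with a nonzero fundamental. With two or more coupled axes, one such sinusoid makes the harm infinite. With one axis, the harm is at least 2, even on passive plants, if such sinusoids exist at frequencies $\omega\to0$ with gain $o(1/\omega)$. A half-order derivative attains 2 at every gain. A switched adaptive version keeps this factor and brings every fully actuated Euler-Lagrange system with standard properties and unknown bounds to a prescribed neighborhood of the set point. The recent law of Li, Liu and Baldi has infinite harm for every tuning.

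## I. Introduction

Autopilot suites close their loops with PID controllers, and adaptation is commonly inserted on top of them [1]–[3]. Li, Liu and Baldi [1] give such an add-on for Euler-Lagrange systems of unknown structure, building on [2], [4]. Their analysis concerns practical stability, while the improvement over the PID is supported by simulation. The total cost falls in every reported scenario, but some individual loops get worse. For example, the pitch cost rises from 0.88 to 0.99 when the mass is halved [1, Table II].

It is natural to ask whether the improvement can be turned into a guarantee. Extra gain alone does not give one. The plant $11\ddot q+\dot q+5q=u$ is stable under the PID with unit gains, and unstable when those gains are doubled.

The closest earlier work is the theory of comparison sensitivity [5], [6]. It compares two loops under the same disturbance, for a given linear model and linear feedback. Bode's integral [7] and its nonlinear extension [8] force degradation when the loop has relative degree at least two. They do not force it here, because velocity is measured and the input has no lag. Zhao, Zhu and Guo [9] limit the PID itself, using the frequency at which its net damping vanishes. None of these works bounds the degradation that an add-on must risk when the plant is unknown.

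For set-point regulation with scalar PID gains, this work contributes:

- a) Lower bounds on the harm of add-ons that respond periodically to sinusoids, with nonzero fundamental. The harm is infinite for coupled axes. It is at least 2 for one axis, under a gain condition at low frequency.
- b) An add-on with harm exactly 2 on one axis, and an adaptive version that also achieves practical regulation of the whole Euler-Lagrange class.
- c) A proof that the harm is infinite for the law of [1], and for smooth finite-dimensional add-ons with a stable nonzero linearization.

Several tools are borrowed. The lower bounds use describing functions [10], with plants chosen so that the neglected harmonics provably vanish. Constant-phase and half-order feedback appear in [7], [11]. Raising a gain at each threshold crossing follows [12].

Section II formulates the problem. Section III gives the lower bounds and the matching design. Section IV applies them to autopilot loops.

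**Notations:** $\mathbb I$ is the identity, $\mathrm j$ the imaginary unit, $p$ the Laplace variable and $x^*$ the conjugate transpose. The Euclidean and induced norms are $\|\cdot\|$, and $\|\cdot\|_T$ is the $L^2[0,T]$ norm. We write $\mathrm{sig}^v(s)=|s|^v\mathrm{sign}(s)$.

## II. Preliminaries and Problem Formulation

The plant is
$$M(q)\ddot q+C(q,\dot q)\dot q+G(q)+F(\dot q)+d=u,\qquad q\in\mathbb R^n, \tag{1}$$
where $M$ is $C^1$ and $C,G,F$ are locally Lipschitz. All constants below are unknown.

**Property 1:** $\|C\|\le c\|\dot q\|$, $\|G\|\le g(1+\|q\|)$, $\|F\|\le f\|\dot q\|$, and $d(\cdot)$ is measurable and bounded.

**Property 2:** $M=M^T$ and $0<m_1\mathbb I\le M\le m_2\mathbb I$.

**Property 3:** $\dot M-2C$ is skew symmetric.

These are the properties of [1], except that $G$ may grow linearly, so that linear plants are included.

Place the set point at the origin, and let $e=q$ and $\eta(t)=\int_0^te$. The input is
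$$u=-k_d\dot e-k_pe-k_i\eta+u_a,\qquad k_d,k_p,k_i>0. \tag{2}$$
An *add-on* is any causal map from the motion $e(\cdot)$ to the signal $u_a(\cdot)$. It may have memory and may know the PID gains. Let $e_0$ be the error obtained with $u_a=0$, for the same plant, disturbance and initial state.

Harm is measured on the linear plants
$$M\ddot e+B_0\dot e+K_0e+d=u. \tag{3}$$
Together with the PID, such a plant is described by
$$Z(p)=Mp^2+(B_0+k_d\mathbb I)p+K_0+\Big(k_p+\frac{k_i}{p}\Big)\mathbb I .$$
Three classes are used:

- $\mathcal S$: the plants that the PID stabilizes, meaning that $\det(pZ(p))$ is Hurwitz.
- $\mathcal R$: the plants with symmetric $B_0,K_0$ for which the cubic $p\,x^*Z(p)x$ is Hurwitz for every nonzero $x\in\mathbb C^n$.
- $\mathcal P$: for $n=1$, the plants of $\mathcal S$ with $B_0,K_0>0$. These are passive mass-spring-dampers.

We have $\mathcal R\subset\mathcal S$, with equality for $n=1$.

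The *harm factor* $H(\mathcal C)$ on a class $\mathcal C$ is the infimum of the numbers $h\ge0$ such that
$$\limsup_{T\to\infty}\frac1T\big(\|e\|_T^2-h\|e_0\|_T^2\big)\le0$$
for all plants in $\mathcal C$, all bounded disturbances and all solutions on $[0,\infty)$. It is infinite if no such $h$ exists. Transients are not charged, which strengthens the lower bounds.

A *test* is a motion $e(t)=\mathrm{Re}(Ee^{\mathrm j\omega t})$ with $E\in\mathbb C^n\setminus\{0\}$ and $\omega>0$. The add-on *settles* on the test if its output is bounded and differs, by a signal of zero mean square, from a bounded periodic signal
$$\bar u(t)=\bar U-\sum_{l\ge1}\mathrm{Re}(U_le^{\mathrm jl\omega t}).$$
Its *fundamental* is $U=U_1$, and its *gain* is $\Gamma=(\sum_{l\ge1}\|U_l\|^2)^{1/2}/\|E\|$. For $n=1$ we put $N=U/E$. Thus $\mathrm{Re}\,N>0$ means added stiffness, and $\mathrm{Im}\,N>0$ means added damping.

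**Problem:** Find the least harm factor of a settling add-on, and decide whether it is compatible with practical regulation of all plants (1).

## III. Lower Bounds and Adaptive Control Design

We first turn the response to a test into a bound on the harm (Sect. III-A). The extremal phase then identifies the add-on (Sect. III-B), whose gain is finally adapted (Sect. III-C).

### A. Harm of a settling add-on

**Lemma 1:** *Let the add-on settle on a test, and let $\mathcal C\subset\mathcal S$. For every plant in $\mathcal C$, some bounded disturbance makes the test a solution of (2)–(3), and*
$$\frac1{H(\mathcal C)}\le\frac{\|E+Z(\mathrm j\omega)^{-1}U\|^2}{\|E\|^2}+\Gamma^2\sup_{l\ge2}\|Z(\mathrm jl\omega)^{-1}\|^2. \tag{4}$$

*Proof.* Insert the test and the corresponding $u_a$ in (2)–(3), and solve for $d$. It is bounded because $\eta,e,\dot e,\ddot e,u_a$ are bounded.

Under this $d$, the difference $e-e_0$ is the zero-state response of the stable system $Z^{-1}$ to $u_a$. That system vanishes at $p=0$, and it maps signals of zero mean square to signals of zero mean square. By Parseval's identity,
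$$\lim_{T\to\infty}\frac{2\|e_0\|_T^2}{T}=\|E+Z(\mathrm j\omega)^{-1}U\|^2+\sum_{l\ge2}\|Z(\mathrm jl\omega)^{-1}U_l\|^2 .$$
The corresponding limit for $e$ is $\|E\|^2$, and (4) follows. ∎

**Theorem 1.** *The following hold for every add-on.*

*(a) Let $n\ge2$. If it settles on one test with $U\neq0$, then $H(\mathcal S)=\infty$.*

*(b) Let $n=1$. If it settles on one test with $\omega^2\le k_i/k_d$, $N\ne0$ and $\mathrm{Im}\,N\le0$, then $H(\mathcal P)=\infty$.*

*(c) Let $n=1$. If it settles on a sequence of tests with $\omega\to0$, $\omega\Gamma\to0$ and $N\ne0$, then $H(\mathcal P)\ge2$. More precisely, let $e^{\mathrm j\theta}$ be a limit point of $N/|N|$, with $0\le\theta<2\pi$. Then*
$$H(\mathcal P)\ge\frac1{\min\{\sin^2\theta,\cos^2\theta\}}\quad\text{if }0<\theta<\frac\pi2, \tag{5}$$
*and $H(\mathcal P)=\infty$ otherwise.*

*Proof of (a).* There is a real positive definite $M_0$ such that $E'=\mathrm jM_0^{-1}U$ is not a complex multiple of $E$. Otherwise $M_0E\in\mathbb CU$ for all such $M_0$, and hence, by linearity, for all real symmetric $M_0$. But those vectors $M_0E$ span $\mathbb C^n$, and $n\ge2$.

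Define a complex matrix $A$ by $AE=E'$ and $AE'=2E'-E$, with $A=\mathbb I$ on a complement of their span. All eigenvalues of $A$ equal 1. The matrix $W=\mathrm jM_0A$ is invertible and satisfies $WE=-U$.

Choose real matrices $B,K$ with $K+\mathrm j(\omega B-k_i\mathbb I/\omega)=W$. For $m>0$, consider the plant with
$$Z(p)=mM_0(p^2+\omega^2)+Bp+K+\frac{k_i}{p}\mathbb I .$$
Then $Z(\mathrm j\omega)=W$, so the first term of (4) is zero. For $l\ge2$, the least singular value of $Z(\mathrm jl\omega)$ is at least $m\lambda_{\min}(M_0)(l^2-1)\omega^2-O(l)$. The second term therefore tends to zero as $m\to\infty$.

It remains to check that the plant is in $\mathcal S$ for large $m$. Put $p=p_0+\lambda/m$. As $m\to\infty$, locally uniformly in $\lambda$,
$$pZ(p)\to\begin{cases}\omega^2\lambda M_0+k_i\mathbb I,&p_0=0,\\ -\omega M_0(2\omega\lambda\mathbb I+A),&p_0=\mathrm j\omega.\end{cases}$$
The determinant of each limit has $n$ zeros, all with negative real part. The case $p_0=-\mathrm j\omega$ follows by conjugation. By Hurwitz's theorem on zeros of limits, $\det(pZ(p))$ has $n$ zeros in the open left half-plane near each of these three points. This accounts for all its $3n$ zeros.

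*Proof of (b).* For a target $W=X+\mathrm jY$ and a mass $m>0$, choose the total damping and stiffness as
$$b=B_0+k_d=\frac Y\omega+\frac{k_i}{\omega^2},\qquad k=K_0+k_p=X+m\omega^2. \tag{6}$$
Then $Z(\mathrm j\omega)=W$. The Routh conditions are $b>0$, $k>0$ and
$$bk-mk_i=bX+m\omega Y>0. \tag{7}$$

Let $Y>0$ and $\omega^2\le k_i/k_d$. Then $B_0>0$, and for large $m$ both $K_0>0$ and (7) hold. Moreover $|Z(\mathrm jl\omega)|\ge3m\omega^2-|X|$ for $l\ge2$. Letting $m\to\infty$ in (4) gives
$$\frac1{H(\mathcal P)}\le\Big|1+\frac NW\Big|^2\quad\text{whenever }\mathrm{Im}\,W>0. \tag{8}$$
Under the hypothesis of (b), we may let $W\to-N$.

*Proof of (c).* Pass to a subsequence on which $N/|N|\to e^{\mathrm j\theta}$. We claim that
$$\frac1{H(\mathcal P)}\le\Big|1+\frac{e^{\mathrm j\theta}}{\zeta}\Big|^2\quad\text{if }\zeta\ne0,\ -\frac\pi2<\arg\zeta<\pi. \tag{9}$$
Take $W=|N|\zeta$. For $\mathrm{Im}\,\zeta>0$, the claim follows from (8).

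Otherwise $\mathrm{Re}\,\zeta>0$, and we use (6) with $m=k_p/\omega^2$. This gives $K_0=X>0$. Since $|N|\le\Gamma=o(1/\omega)$, eventually $|Y|\le k_i/(2\omega)$ and $b\ge k_i/(2\omega^2)>k_d$. Condition (7) also holds eventually, because
$$bX+m\omega Y\ge|N|\Big(\frac{k_i\,\mathrm{Re}\,\zeta}{2\omega^2}-\frac{k_p|\zeta|}{\omega}\Big).$$
So the plant is in $\mathcal P$. For $l\ge2$,
$$\mathrm{Im}\,Z(\mathrm jl\omega)=l\omega b-\frac{k_i}{l\omega}\ge\frac{k_i}{\omega}\Big(\frac l2-\frac1l\Big)\ge\frac{k_i}{2\omega}.$$
The second term of (4) is thus at most $4\omega^2\Gamma^2/k_i^2$, which tends to zero. This proves (9).

If $\theta\notin(0,\pi/2)$, then $\zeta$ can approach $-e^{\mathrm j\theta}$, and the harm is infinite. If $\theta\in(0,\pi/2)$, then $e^{\mathrm j\theta}/\zeta$ fills the sector of arguments $(\theta-\pi,\theta+\pi/2)$. The distance from $-1$ to this sector is $\min\{\sin\theta,\cos\theta\}$, which gives (5). ∎

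**Remark 1 (Role of the hypotheses).** Some hypotheses of this kind are needed. The idle add-on has $H=1$. An add-on that forces $e\to0$ under every bounded disturbance has $H=0$, and by Lemma 1 it settles on no test. The condition $\omega\Gamma\to0$ holds whenever $u_a$ is uniformly bounded over slow tests of one fixed amplitude.

**Remark 2 (Source of the harm).** Both the uncertainty and the integrator matter. If $Z$ is known, the add-on $-\kappa(p+1)^{-1}Z(p)e$ with $\kappa>0$ gives $e=\frac{p+1}{p+1+\kappa}e_0$ from rest, so it does no harm. If $n=1$ and $k_i=0$, every stable loop has $\mathrm{Im}\,Z(\mathrm j\omega)>0$ for $\omega>0$, so added damping does no harm.

### B. Half-order add-on

The bound (5) equals 2 only at $\theta=\pi/4$, which is the phase of $\sqrt{\mathrm j\omega}$. We therefore take
$$u_a=-\kappa D_{t_0}e,\qquad (D_{t_0}e)(t)=\frac1{\sqrt\pi}\int_{t_0}^t\frac{\dot e(\tau)}{\sqrt{t-\tau}}\,d\tau, \tag{10}$$
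the Caputo derivative of order $1/2$. If $e$ and $\dot e$ are bounded, so is $D_{t_0}e$. To see this, split the integral at $t-1$ and integrate the earlier part by parts.

**Theorem 2.** *Let the plant be in $\mathcal R$, and use (10) with $t_0=0$ and any $\kappa>0$. For every bounded disturbance, every common initial state $(\eta,e,\dot e)(0)$ and every $T$,*
$$\|e\|_T\le\sqrt2\,\|e_0\|_T+c_0\|e(0)\|, \tag{11}$$
*where $c_0$ depends only on $Z$ and $\kappa$. Hence $H(\mathcal R)\le2$. For $n=1$, $H(\mathcal P)=H(\mathcal S)=2$.*

*Proof.* The loop is a linear Volterra equation, so its solution is exponentially bounded. Put $A(p)=Z(p)/(\kappa\sqrt p)$. Subtracting the Laplace transforms of the two loops gives
$$\hat e=(\mathbb I+A)^{-1}A\,\hat e_0+(\mathbb I+A)^{-1}\frac{e(0)}p. \tag{12}$$

Fix $x\ne0$ and $p$ with $\phi=\arg p\in[0,\pi/2)$. The real Hurwitz cubic $p\,x^*Z(p)x$ is a product of a linear and a quadratic factor with positive coefficients. Their arguments lie in $[0,\phi]$ and $[0,2\phi]$, respectively. Dividing by $\kappa p^{3/2}$ gives
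$$|\arg x^*Ax|\le\frac{3\phi}2\le\frac{3\pi}4 .$$
By conjugation, the bound $3\pi/4$ holds in the whole open right half-plane. Therefore $\mathrm{Re}\,x^*Ax\ge-\|x\|\|Ax\|/\sqrt2$, and
$$\|x+Ax\|^2\ge\|x\|^2-\sqrt2\,\|x\|\|Ax\|+\|Ax\|^2\ge\tfrac12\max\{\|x\|^2,\|Ax\|^2\}.$$
So $(\mathbb I+A)^{-1}$ and $(\mathbb I+A)^{-1}A$ are analytic there, with norm at most $\sqrt2$.

The first term of (12) is thus the image of $e_0$ under a causal operator of $L^2$ gain at most $\sqrt2$. The function $(\mathbb I+A)^{-1}/p$ is $O(|p|^{1/2})$ near zero, $O(|p|^{-5/2})$ at infinity, and bounded in between. It is therefore the transform of an $L^2$ signal. This proves (11). Since $e_0$ is bounded, $H(\mathcal R)\le2$.

For $n=1$, use $\int_0^\infty\tau^{-1/2}e^{-\mathrm j\omega\tau}d\tau=\sqrt{\pi/(\mathrm j\omega)}$. It shows that (10) settles on every test, with $N=\kappa\sqrt{\mathrm j\omega}$ and $\Gamma=|N|$. Theorem 1(c) gives $H(\mathcal P)\ge2$. ∎

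### C. Adaptive control law

The factor 2 does not depend on $\kappa$, so the gain can be raised freely. Fix an accuracy $\varepsilon>0$, and write
$$\chi=(\eta,e,\dot e),\qquad s=\dot e+2e+\eta .$$
The add-on works in stages $\nu=0,1,\dots$, which start at times $t_\nu$, with $t_0=0$. Each stage has two modes:

- *Cruise.* While $\|(e,\dot e)\|<\varepsilon$, apply $u_a=-2^\nu D_{t_\nu}e$.
- *Recovery.* Once that condition fails, choose $u_a$ so that the total input is $u=-(t+\|\chi\|^2)s$. The next stage starts when $\|\chi\|\le2^{-\nu-1}\varepsilon$.

The analysis needs one linear estimate.

**Lemma 2:** *Let $M_*$ be symmetric positive definite, and let*
$$M_*\ddot w+\kappa D_0w+k_i\int_0^tw=\psi,\qquad w(0)=\dot w(0)=0 .$$
*There is $c_1$ such that, for all large $\kappa$ and all $T$,*
$$\sup_{[0,T]}\big(\|\ddot w\|+\kappa^{2/3}\|(w,\dot w)\|\big)\le c_1\sup_{[0,T]}\|\psi\| .$$

*Proof.* Diagonalize $M_*$ orthogonally and consider an eigenvalue $m$. For large $\kappa$, the transfer functions from $\psi$ to $w,\dot w,\ddot w$ are
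$$\frac{p^l}{m(p^{3/2}+r_1)(p^{3/2}+r_2)},\qquad l=1,2,3,$$
with positive $r_1\sim k_i/\kappa$ and $r_2\sim\kappa/m$.

We use two facts on Mittag-Leffler functions [13, Ch. 1], valid for $0<a<2$ and $b>0$:

- The transform of $t^{b-1}E_{a,b}(-t^a)$ is $p^{a-b}/(p^a+1)$.
- $E_{a,b}(-x)=O(x^{-1})$ as $x\to+\infty$, and $E_{a,a}(-x)=O(x^{-2})$.

Hence $p^\alpha/(p^{3/2}+1)$ has an integrable kernel for $\alpha=0,\frac12,1$. For $\alpha=\frac32$ it equals 1 minus the case $\alpha=0$. By scaling, the $L^\infty$ gain of $p^\alpha/(p^{3/2}+r)$ is $O(r^{2\alpha/3-1})$ for these four values of $\alpha$.

Split $p^l$ between the factors containing $r_1$ and $r_2$, with exponents $(1,0)$, $(\frac32,\frac12)$ and $(\frac32,\frac32)$ for $l=1,2,3$. The resulting gains are $O(\kappa^{-2/3})$, $O(\kappa^{-2/3})$ and $O(1)$. ∎

**Theorem 3.** *Under Properties 1–3, for every initial condition, the staged add-on switches finitely many times and keeps $\chi$ and $u$ bounded. After a finite time, $\|(e,\dot e)\|<\varepsilon$.*

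*If the plant is in $\mathcal R$, then also $\|e\|_T\le\sqrt2\|e_0\|_T+c_2$, where $c_2$ depends on the trajectory but not on $T$. For $n=1$ the add-on satisfies the hypotheses of Theorem 1(c), and $H(\mathcal P)=H(\mathcal S)=2$.*

*Proof.* *Step 1: every recovery ends.* From (1),
$$M\dot s+Cs=u+\varphi,\qquad \varphi=M(2\dot e+e)+C(2e+\eta)-G-F-d,$$
and $\|\varphi\|\le b_0(1+\|\chi\|^2)$ for some constant $b_0$.

The vector $y=(\eta,e)$ obeys a stable linear system driven by $s$. So some positive definite quadratic form $Q(y)$ satisfies $\dot Q\le-\|y\|^2+b_1\|s\|^2$. Let $V=\frac12s^TMs+\ell Q$. We use Property 3, the bound $\|\chi\|^2=O(\|y\|^2+\|s\|^2)$, and
$$b_0\|s\|\|\chi\|^2\le\|s\|^2\|\chi\|^2+\tfrac14b_0^2\|\chi\|^2 .$$
For large $\ell$, these give constants $b_2,b_3>0$ with
$$\dot V\le-b_2V-(t-b_3)\|s\|^2+b_0\|s\| .$$
This excludes finite escape. For $t>b_3$ it gives $\dot V\le-b_2V+b_0^2/(4(t-b_3))$. An endless recovery would therefore have $\chi\to0$, contradicting its exit rule.

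*Step 2: a cruise with large $\nu$ never ends.* No finite escape occurs in cruise, since $(e,\dot e)$ is bounded there. Shift time so that $t_\nu=0$, and put $\kappa=2^\nu$. For $\nu\ge1$ we have $\|\chi(0)\|\le\varepsilon/\kappa$.

Let $z(t)$ be $e(0)+t\dot e(0)$ multiplied by a fixed smooth cutoff, equal to 1 near $t=0$ and to 0 for $t\ge1$. Then $z,\dot z,\ddot z,\int_0^tz$ and $D_0z$ are all $O(1/\kappa)$, uniformly in $t$. The function $w=e-z$ satisfies the equation of Lemma 2 with $M_*=M(0)$ and
$$\psi=(M_*-M(e))\ddot w-M(e)\ddot z-\kappa D_0z-k_i\Big(\eta(0)+\int_0^tz\Big)-C\dot e-G-F-d-k_pe-k_d\dot e .$$
During cruise,
$$\|\psi\|\le\|M_*-M(e)\|\,\|\ddot w\|+c_3,$$
with $c_3$ independent of $\nu$.

Choose $\varepsilon'\in(0,\varepsilon)$ such that $c_1\|M_*-M(e)\|\le\frac12$ for $\|e\|\le\varepsilon'$. As long as $\|(e,\dot e)\|\le\varepsilon'$, Lemma 2 gives $\sup\|\psi\|\le2c_3$, and hence
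$$\|(e,\dot e)\|\le2c_1c_3\kappa^{-2/3}+O(1/\kappa).$$
For large $\nu$ the right side is below $\varepsilon'$. By continuity, the level $\varepsilon'$ is then never reached.

*Step 3: boundedness.* By Steps 1 and 2, some cruise lasts forever. In it, $e$, $\dot e$ and $u_a$ are bounded, so $k_i\eta+M\ddot e$ is bounded. The integral of $M\ddot e$ over any unit interval is bounded, by integration by parts. Also $\eta$ varies by at most $\varepsilon$ over such an interval. Hence $\eta$ and $u$ are bounded.

*Step 4: harm.* For a plant in $\mathcal R$, apply Theorem 2 from the start of the last cruise. The PID-only solution restarted at that time differs from $e_0$ by an exponentially decaying signal. This gives the stated inequality.

For $n=1$, tests with $|E|\sqrt{1+\omega^2}<\varepsilon$ never leave the first cruise. So Theorem 1(c) applies as in Theorem 2. ∎

**Remark 3 (Modularity).** The add-on uses no plant constants and leaves the PID gains and integrator in place. Its input is continuous except at the finitely many switches. The half-order derivative does require infinite-dimensional memory. Corollary 2 below shows that no smooth finite-dimensional substitute with a stable nonzero linearization has finite harm.

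## IV. Application to Autopilot Loops

The pitch model in [1, Sect. IV] is a second-order transfer function with uncertain coefficients. After normalizing the sign of the input, it has the form (3) with $n=1$.

For one axis, the law of [1] is (2) with $(k_d,k_p,k_i)=\Lambda(1,\lambda_1,\lambda_2)$ and
$$\begin{aligned}
u_a&=-\Lambda\lambda_3\Delta(e)-\rho\,\mathrm{sat}(\tilde s/\mu)-\sigma\,\mathrm{sig}^v(\tilde s),\\
\tilde s&=\dot e+\lambda_1e+\lambda_2\eta+\lambda_3\Delta(e),\\
\rho&=\sum_{i=0}^2\hat\theta_i\|\xi\|^i,\qquad \dot{\hat\theta}_i=|\tilde s|\,\|\xi\|^i-\beta_i\hat\theta_i^{\,v}.
\end{aligned}\tag{13}$$
Here $\xi=(e+\mathrm{sig}^\gamma(e),\dot e,\eta)$, and $\Delta$ is continuous with $\Delta(0)=0$. All parameters and initial estimates are positive, with $v\le1$ and $\gamma<1$.

**Corollary 1.** *For every choice of these parameters, (13) has $H(\mathcal P)=\infty$. The same holds with sign in place of sat.*

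*Proof.* Use the test $e=\omega\cos\omega t$ with $\omega\le1$, so that $\eta=\sin\omega t$. The signals $\tilde s$ and $\xi$ are periodic and bounded uniformly in $\omega$. Because of the leakage, each $\hat\theta_i$ is nonnegative and bounded uniformly in $\omega$.

The right side of the equation for $\hat\theta_i$ is nonincreasing in $\hat\theta_i$. Its period map is therefore order preserving and nonexpansive. The iterates are monotone and bounded, so $\hat\theta_i$ converges to a periodic solution. Thus the add-on settles.

As $\omega\to0$, both $\Delta(e)$ and $\tilde s-\lambda_2\eta$ tend to zero uniformly. Write $\langle\cdot\rangle$ for the mean over a period. Since $\rho\,\tilde s\,\mathrm{sat}(\tilde s/\mu)\ge0$, and likewise with sign,
$$\frac\omega2\,\mathrm{Im}\,N=\langle\bar u\,\eta\rangle=\frac{\langle\bar u\,\tilde s\rangle}{\lambda_2}+o(1)\le-\sigma\lambda_2^{\,v}\big\langle|\sin\omega t|^{1+v}\big\rangle+o(1).$$
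The last mean is a positive constant. So $\mathrm{Im}\,N<0$ for small $\omega$, and Theorem 1(b) applies. ∎

The mechanism is that (13) amplifies the integral term, which acts as negative damping on slow oscillations. This does not contradict the stability statement of [1], whose ultimate bound depends on the plant.

In each example both trajectories are bounded. Cutting off $G$ outside a large ball leaves them unchanged, and gives a plant with bounded $G$, as assumed in [1].

**Corollary 2.** *Let $n=1$ and consider the add-on*
$$\dot z=\Phi(z,e,\dot e),\qquad u_a=\Psi(z,e,\dot e),\qquad z(0)=0,$$
*where $z$ is finite-dimensional and $\Phi,\Psi$ are $C^1$. Suppose that $\Phi(0,0,0)=0$, that $\partial_z\Phi(0,0,0)$ is Hurwitz, and that the linearized transfer function $-N_0(p)$ from $e$ to $u_a$ is not identically zero. Then $H(\mathcal P)=\infty$.*

*Proof.* For small inputs, the $z$-dynamics contract near the origin in a quadratic norm. So the add-on settles on every sufficiently small test. At fixed $\omega$, its periodic response differs from that of the linearization by $o(|E|)$. Hence $N\to N_0(\mathrm j\omega)$ and $\Gamma\to|N_0(\mathrm j\omega)|$ as $E\to0$.

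Near zero, $N_0(p)\sim ap^r$ with real $a\ne0$ and an integer $r\ge0$. Let $\omega\to0$, with amplitudes decreasing fast enough. The hypotheses of Theorem 1(c) then hold with $\theta$ a multiple of $\pi/2$, so the harm is infinite. ∎

## V. Conclusions and Future Work

For add-ons that settle as in Theorem 1, improvement over a PID cannot be guaranteed without knowledge of the plant. On one axis the best guarantee is a factor of 2 in mean-square error, and half-order feedback attains it together with structure-free practical regulation. With arbitrary linear coupling between axes, no finite guarantee exists.

The lower bounds use plant coefficients of unrestricted size, and the upper bound on the harm covers only the linear class $\mathcal R$. Two questions remain open. One is whether the bound 2 extends to add-ons with bounded but aperiodic responses, or with gain of order $1/\omega$. The other is how the least harm depends on the order and gain of the add-on when the plant coefficients lie in a bounded set.
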